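\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EG}{\mathbb E^{\rm Gin}}
\newcommand{\PG}{\mathbb P^{\rm Gin}}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\bT}{\mathbf T}
\newcommand{\fc}{\mathfrak c}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wick}[1]{{:}#1{:}}

\title[Exact rate of universality]{\bf Exact rate of universality for the extreme eigenvalues of complex i.i.d. matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ matrix with i.i.d. entries $n^{-1/2}\xi$, where $\E\xi=\E\xi^2=0$, $\E|\xi|^2=1$ and all moments of $\xi$ are finite. Let $Y_n$ be its spectral radius on the Gumbel scale and $\kappa_4=\E|\xi|^4-2$. The law of $Y_n$ is known to agree with its Ginibre counterpart up to a small power of $n$. We prove that
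$$\sup_{x\in\mathbb R}|\PP(Y_n\le x)-\PG(Y_n\le x)|=(\sqrt2-1)e^{\sqrt2-2}\,|\kappa_4|\frac{\log n}{n}+O\Big(\frac{\log\log n}{n}\Big),$$
and we find the shape of the difference and the corresponding $W_1$ distance. Parallel results hold for the rightmost eigenvalue, where the third moments enter at order $\sqrt{\log n}/n$. These formulas come from an Edgeworth expansion which is valid to every polynomial order in $n$. No density or Cram\'er condition is imposed, so lattice entries are included.
\end{abstract}

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60F05

\section{Introduction}

Let $X=n^{-1/2}(\xi_{ab})_{a,b=1}^n$, where the $\xi_{ab}$ are independent copies of a fixed complex random variable $\xi$, and let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $X$. A standard complex Gaussian $\xi$ gives the complex Ginibre ensemble \cite{Ginibre,BF}, for which we write $\PG$ and $\EG$. We work under the following hypothesis.

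\begin{assumption}\label{ass}
$\E\xi=\E\xi^2=0$, $\E|\xi|^2=1$, and $\E|\xi|^k<\infty$ for every $k$.
\end{assumption}

We first recall what is known about the extreme eigenvalues. Put
\begin{align*}
Y_n&=\sqrt{4n\gamma_n'}\Big[\max_i|\sigma_i|-1-\sqrt{\tfrac{\gamma_n'}{4n}}\Big],& \gamma_n'&=\log n-2\log\log n-\log2\pi,\\
Z_n&=\sqrt{4n\gamma_n}\Big[\max_i\Re\sigma_i-1-\sqrt{\tfrac{\gamma_n}{4n}}\Big],& \gamma_n&=\tfrac12\big(\log n-5\log\log n-\log(2\pi^4)\big).
\end{align*}
In the Ginibre case both variables converge to the Gumbel law $e^{-e^{-x}}$, by Rider \cite{Rider} and Bender \cite{Bender}; see also \cite{CESXdir}. Cipolloni, Erd\H os and Xu \cite{CEX} proved the same limits under Assumption \ref{ass}, and tail bounds are given in \cite{XZ}. The convergence is slow. Ma and Meng \cite{MM} and Hu and Ma \cite{HM} computed the Kolmogorov and $W_1$ distances from the Ginibre laws of $Y_n$ and $Z_n$ to the Gumbel law, and all four are asymptotic to explicit multiples of $\log\log n/\log n$. Hu and Ma also observed that these rates are universal, since the comparison theorem of \cite{CEX} yields
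\begin{equation}\label{old}
|\PP(Y_n\le x)-\PG(Y_n\le x)|\lesssim n^{-\epsilon}
\end{equation}
for some small $\epsilon>0$, and likewise for $Z_n$.

The logarithmic corrections therefore say nothing about $\xi$. This raises the question of the order at which the law of the entries becomes visible, that is, of the true size of the left side of \eqref{old}. Our first theorem answers it. Write
$$\kappa_3=\Re\,\E(\xi^3+\xi^2\bar\xi),\qquad \kappa_4=\E|\xi|^4-2,\qquad \psi(x)=(e^{-2x}-2e^{-x})e^{-e^{-x}}.$$
We denote by $O_*(t_n)$ a function of $x$ whose $L^\infty(\mathbb R)$ and $L^1(\mathbb R)$ norms are both $O(t_n)$.

\begin{thm}\label{TH1}
Under Assumption \ref{ass},
\begin{align*}
\PP(Y_n\le x)-\PG(Y_n\le x)&=\frac{\kappa_4\log n}{2n}\psi(x)+O_*\Big(\frac{\log\log n}n\Big),\\
\PP(Z_n\le x)-\PG(Z_n\le x)&=\frac{\kappa_4\log n}{4n}\psi(x)-\frac{\kappa_3\sqrt{2\log n}}{n}e^{-x-e^{-x}}+O_*\Big(\frac{\log\log n}n\Big).
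\end{align*}
In particular, up to errors $O(\log\log n/n)$, the Kolmogorov and $W_1$ distances between the laws of $Y_n$ under $\PP$ and $\PG$ are
$$(\sqrt2-1)e^{\sqrt2-2}\,|\kappa_4|\frac{\log n}n\qquad\text{and}\qquad\Big(\frac12+e^{-2}\Big)|\kappa_4|\frac{\log n}n.$$
For $Z_n$ they are half of these quantities, up to errors $O(\sqrt{\log n}/n)$.
\end{thm}

Thus every correction to the Gumbel law which is larger than $\log n/n$ is universal, whatever scaling constants are used, and this threshold is sharp when $\kappa_4\ne0$. For example, Kostlan's formula \cite{Kostlan} remains true in the form
$$\PP\big(\max_i|\sigma_i|\le r\big)=\prod_{k=1}^n\int_0^{nr^2}\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt+O\Big(\frac{\log n}n\Big),\qquad\text{uniformly in }r\ge0.$$

Theorem \ref{TH1} is the beginning of a complete expansion. Define the complex Hermite polynomials by $e^{s\zeta+t\bar\zeta-st}=\sum H_{pq}(\zeta)s^pt^q/(p!q!)$, and put $c_{pq}=\E H_{pq}(\xi)/(p!q!)$. Then $c_{00}=1$, $c_{pq}=0$ for $p+q\in\{1,2\}$, and $c_{22}=\kappa_4/4$. For a multi-index $\alpha=(p_e,q_e)_{e\in[n]^2}$ let
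$$|\alpha|=\sum_e(p_e+q_e),\quad H_\alpha=\prod_eH_{p_eq_e}(\xi_e),\quad c_\alpha=\prod_ec_{p_eq_e},\quad\mathcal H_L=\sum_{|\alpha|\le L}c_\alpha\overline{H_\alpha}.$$

\begin{thm}\label{TH2}
Under Assumption \ref{ass}, for every $D>0$ and every fixed $L\ge30(D+1)$,
$$\PP(Y_n\le x)=\EG\big[\mathcal H_L\mathbf 1\{Y_n\le x\}\big]+O_*(n^{-D}).$$
The same holds for $Z_n$.
\end{thm}

For sums of independent variables, an expansion of this kind requires a smoothness hypothesis and fails for lattice laws. Theorem \ref{TH2} applies, for instance, to $\xi$ uniform on $\{\pm1,\pm i\}$. Real matrices are not treated in this paper.

The fourth cumulant was found in the macroscopic linear statistics of $X$ by Cipolloni, Erd\H os and Schr\"oder \cite{CESclt}. On the Hermitian side, Schnelli and Xu \cite{SX} obtained the rate $n^{-1/3+\epsilon}$ for the largest eigenvalue of Wigner matrices, and Edgeworth expansions for unitary ensembles are studied in \cite{LMZ}. For the extreme eigenvalues of $X$ we know of no earlier estimate of the correct order.

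We now sketch the proof. Let $F$ be the indicator that the spectrum lies in a given convex set. Changing one entry moves an edge eigenvalue by about $n^{-3/4}$ times the eigenvalue spacing. A Lindeberg argument, in the spirit of \cite{Chatterjee,TV}, therefore expands smooth statistics to all orders. The difficulty is that $F$ is discontinuous, and an ordinary smoothing costs far more than $1/n$. We encode the few eigenvalues near the boundary of the set by a tuple $\bT$ of matrices of bounded size, and we show that the characteristic function of $\bT$ is negligible at all frequencies between $n^{\epsilon}$ and $n^{D}$. The key point is that the entries along a directed path $a_0\to a_1\to\dots\to a_k$ act jointly like a single entry of size $n^{-k/2}$ at position $(a_0,a_k)$. Even a lattice law thus produces perturbations on arbitrarily fine polynomial scales. It follows that $F$ can be replaced by a smooth function with error $n^{-D}$.

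Section 2 contains these estimates and the Ginibre computations. Theorems \ref{TH1} and \ref{TH2} are proved in Section 3. In Section 4 we show how the rate improves when more moments match.

We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, where $C$ may depend on $\xi$ and on fixed parameters, and $f\asymp g$ if $f\lesssim g\lesssim f$. Throughout, $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds \emph{with very high probability} (w.v.h.p.) if its complement has negligible probability. We write $f\prec g$ if $|f|\le n^{\epsilon}g$ w.v.h.p. for every $\epsilon>0$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $R(z)=(X-z)^{-1}$.

\section{Preparation work}

\subsection{The Ginibre density near the edge}
Let $\phi_k(z)=\sqrt{n^{k+1}/(\pi k!)}\,z^ke^{-n|z|^2/2}$, let $\cP$ be the projection of $L^2(\C)$ onto the span of $\phi_0,\dots,\phi_{n-1}$, and let $\rho=\sum_{k<n}|\phi_k|^2\le n/\pi$. We use two standard facts \cite{HKPV}. First, the Ginibre eigenvalues form a determinantal process with kernel $\cP$. By Hadamard's inequality its correlation functions are bounded by products of $\rho$, so
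\begin{equation}\label{had}
\PG(\#\{i:\sigma_i\in B\}\ge k)\le\Big(\int_B\rho\Big)^k,\qquad\EG\prod_i(1+f(\sigma_i))\le e^{\int f\rho}\quad(f\ge0).
\end{equation}
Second, for any measurable rule for ordering the eigenvalues, a Ginibre matrix can be realized in Schur form
\begin{equation}\label{schur}
X=U\big(\operatorname{diag}(\sigma_i)+\mathsf N\big)U^*.
\end{equation}
Here $U$ is Haar unitary, $\mathsf N$ is strictly upper triangular with i.i.d. complex Gaussian entries of variance $1/n$, and $U$, $\mathsf N$, $(\sigma_i)$ are independent.

Put $\delta=\delta(z)=|z|^2-1$ and
$$r_-=1+\tfrac14\sqrt{\tfrac{\log n}n},\quad r_+=1+\tfrac{\log n}{\sqrt n},\quad\mathcal A=\Big\{z:\tfrac15\sqrt{\tfrac{\log n}n}\le|z|-1\le\tfrac{2\log n}{\sqrt n}\Big\}.$$
The weights $\pi_j=|\phi_{n-1-j}|^2/\rho$ sum to one and satisfy $\pi_j/\pi_0=|z|^{-2j}\prod_{i\le j}(1-i/n)$. The last product lies between $1-j^2/n$ and $1$. Summing over $j$ and using Stirling's formula, we get on $\mathcal A$, for fixed $j_0$ and $s$,
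\begin{equation}\label{dens}
\begin{gathered}
\pi_{j_0}=\delta+O\Big(\frac1{n\delta}\Big),\qquad\sum_j(j+1)^s\pi_j\lesssim\delta^{-s},\\
\rho=\frac{\sqrt n\,e^{-n\delta^2/2}}{\pi\sqrt{2\pi}\,\delta}\Big(1+O\Big(\frac1{\log n}\Big)\Big).
\end{gathered}
\end{equation}
Under the density $|\phi_k|^2$, the variable $n|z|^2$ has the Gamma$(k+1)$ law. Hence $\int_{|z|>r_+}|z|^s\rho$ is negligible, and
\begin{equation}\label{gam}
\max_{k<n}\int_{|z|>r_-}|\phi_k|^2\le n^{-1/8+o(1)}.
\end{equation}

For a compact convex set $\cC$ write
$$\Omega=\C\setminus\cC,\qquad F=\mathbf 1\{\sigma_i\in\cC\text{ for all }i\},\qquad\mu_k=\int_\Omega\delta^k\rho,\qquad\mu=\mu_0.$$
We call $\cC$ \emph{admissible} if $\{|z|\le r_-\}\subset\cC\subset\{|z|\le r_+\}$ and $\mu\le(\log n)^3$. From now on $\cC$ is admissible, and all estimates are uniform in $\cC$. Splitting the integral at a large multiple of $\sqrt{\log n/n}$ gives
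\begin{equation}\label{muk}
\mu_k\lesssim(\log n/n)^{k/2}(\mu+n^{-1}).
\end{equation}

Let $\gamma=\gamma_n'$ in the case of $Y_n$ and $\gamma=\gamma_n$ in the case of $Z_n$. Put $r(x)=1+\sqrt{\gamma/(4n)}+x/\sqrt{4n\gamma}$ and, in the two cases respectively,
$$\cC_x=\{|z|\le r(x)\},\qquad\cC_x=\{\Re z\le r(x),\ |z|\le r_+\}.$$
Let $x_-=-2\log\log n$, and define $x_+=O((\log n)^{3/2})$ by $r(x_+)=r_+$.

\begin{lem}\label{Lmu}
The set $\cC_x$ is admissible for $x_-\le x\le x_+$. For $x_-\le x\le(\log n)^{1/4}$ and $k=0,1,2$,
$$\mu_k=\Big(\frac\gamma n\Big)^{k/2}e^{-x}\Big(1+O\Big(\frac{\log\log n+x^2}{\log n}\Big)\Big).$$
\end{lem}

\begin{proof}
Let $r=r(x)$ and $\delta_0=r^2-1$, so that $n\delta_0^2=\gamma+2x+x^2/\gamma+O(n^{-1/3})$. For the disc we integrate \eqref{dens} in the variable $\delta$. For the half-plane we write $z=r+s+iy$, so that $\delta=\delta_0+2rs+s^2+y^2$. Up to factors $1+O(1/\log n)$, Laplace's method gives $\mu_k=\delta_0^k\mu$ and, respectively,
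$$\mu=\frac{\pi\rho(r)}{n\delta_0}=\frac{\sqrt n\,e^{-n\delta_0^2/2}}{\sqrt{2\pi}\,n\delta_0^2},\qquad\mu=\frac{\sqrt\pi\rho(r)}{2(n\delta_0)^{3/2}}=\frac{n^{1/4}e^{-n\delta_0^2/2}}{2^{3/2}\pi(n\delta_0^2)^{5/4}}.$$
Now insert the value of $\gamma$. Admissibility follows because $\mu$ decreases in $x$ and $\mu\sim(\log n)^2$ at $x_-$.
\end{proof}

\subsection{The Ginibre ensemble conditioned on $F=1$}
Let $\E'=\EG[\,\cdot\mid F=1]$. Wick ordering $\wick{\,\cdot\,}$ is the linear map which sends $\prod_e\xi_e^{p_e}\bar\xi_e^{q_e}$ to $H_\alpha$. It commutes with unitary conjugation of $X$.

\begin{lem}\label{Lcond}
Let $\mathsf e=\mu+\mu^2+n^{-1/10}$. Then $\EG F=e^{-\mu}(1+O(n^{-1/9}))$ and
\begin{equation}\label{quartic}
\E'\wick{(\Tr XX^*)^2}=\mu_1^2-\mu_2+O(\mathsf e/n),\qquad\E'\wick{\Tr(XX^*)^2}=-\mu_2+O(\mathsf e/n).
\end{equation}
Moreover, up to errors $O(\mathsf e/\sqrt n)$,
\begin{equation}\label{cubic}
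\begin{gathered}
\E'\Tr X^3=-3\int_\Omega z^3\delta\rho,\qquad\E'\wick{\Tr X^2X^*}=-\int_\Omega z\delta\rho,\\
\E'[\Tr X^2\Tr X]=0,\qquad\E'\wick{\Tr X^2\Tr X^*}=0.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Let $M_f=\cP f\cP$ and $M=M_{\mathbf 1_\Omega}$, acting on the range of $\cP$. By \eqref{gam}, $\|M\|\le n^{-1/8+o(1)}$. Since $\EG F=\det(1-M)$ and $\Tr M=\mu$, the first claim follows.

Write $S_f=\sum_if(\sigma_i)$. Expanding the determinantal generating function gives $\EG S_f=\Tr M_f$ and $\operatorname{Cov}(S_f,S_g)=\Tr M_{fg}-\Tr M_fM_g$, where the covariance is bilinear. Under $\E'$ the same formulas hold with $M_f$ replaced by $(1-M)^{-1}M_{f\mathbf 1_\cC}=M_f-\mathsf D_f$, where
$$\mathsf D_f=\cP\mathbf 1_\Omega\mathcal R\,\mathsf K_f,\qquad\mathcal R=(1-\mathbf 1_\Omega\cP\mathbf 1_\Omega)^{-1},\qquad\mathsf K_f=\mathbf 1_\Omega(1-\cP)f\cP.$$
Thus conditioning changes the mean of $S_f$ by $-\Tr\mathsf D_f$, and the covariance of $S_f$ and $S_g$ by
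\begin{equation}\label{covchange}
-\Tr\mathsf D_{fg}+\Tr M_g\mathsf D_f+\Tr M_f\mathsf D_g-\Tr\mathsf D_f\mathsf D_g.
\end{equation}
We also have $\|\mathcal R-1\|\le2\|M\|$, $\|\mathsf D_f\|_2^2\le4\|M\|\|\mathsf K_f\|_2^2$ and
\begin{equation}\label{trMD}
\Tr M_g\mathsf D_f=\sum_{k<n}\langle M_{\bar g}\phi_k,\mathcal R\,\mathsf K_f\phi_k\rangle_{L^2(\Omega)}.
\end{equation}
Below, $j=n-1-k$. We discard $|z|>r_+$ and $j>\sqrt n(\log n)^2$, whose contributions are negligible. Then $\delta$ and $j/n$ are at most $n^{-1/2+o(1)}$, while $1/(n\delta)\lesssim(n\log n)^{-1/2}$.

{\bf Quartic terms.} The moments of the Gamma law give $M_\delta\phi_k=-(j/n)\phi_k$ and, on $\Omega$,
$$\mathsf K_\delta\phi_k=(\delta+j/n)\phi_k,\qquad\mathsf K_{\delta^2}\phi_k=\big(\delta^2-(j^2+k+1)/n^2\big)\phi_k.$$
By \eqref{dens}, \eqref{muk} and \eqref{trMD}, we obtain $\Tr\mathsf D_\delta=\mu_1+O(\mu(n\log n)^{-1/2}+n^{-1/2-1/9})$ and
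$$\Tr\mathsf D_{\delta^2}=\mu_2+O(\mathsf e/n),\qquad|\Tr M_\delta\mathsf D_\delta|+|\Tr\mathsf D_\delta^2|\lesssim\mathsf e/n.$$
Next, with $s=\Tr XX^*$,
$$\wick{s^2}=(s-n)^2-\tfrac2n(s-n)-1,\qquad\wick{\Tr(XX^*)^2}=\Tr(XX^*)^2-4s+2n.$$
We average over $\mathsf N$ in \eqref{schur}, using $\E(\mathsf N\mathsf N^*+\mathsf N^*\mathsf N)=(1-1/n)I$ and the fact that both polynomials have mean zero. With $\bar S_f=S_f-\EG S_f$, their conditional expectations given the spectrum are
$$\bar S_\delta^{\,2}-\EG\bar S_\delta^{\,2}-\tfrac2n\bar S_\delta\qquad\text{and}\qquad\bar S_{\delta^2}-\tfrac2n\bar S_\delta.$$
Together with \eqref{covchange}, this proves \eqref{quartic}.

{\bf Cubic terms.} For $f=z^p\bar z^q$, direct integration gives
$$M_f\phi_k=\mathbf 1_{j\ge p-q}\frac{(k+p)!\,z^{p-q}\phi_k}{(k+p-q)!\,n^q}=\mathbf 1_{j\ge p-q}\Big(1+O\Big(\frac{j+1}n\Big)\Big)|z|^{-2q}f\phi_k.$$
So on $\Omega$ the function $\mathsf K_f\phi_k$ equals $f\phi_k$ if $j<p-q$, and it equals $(q\delta+O(\delta^2+(j+1)/n))f\phi_k$ otherwise. By \eqref{dens}, both $\|\mathsf K_f\|_2^2$ and $\sum_k\|\mathbf 1_\Omega\phi_k\|\|\mathsf K_f\phi_k\|$ are at most $n^{-1/2+o(1)}$. Within the allowed error we may therefore replace $\mathcal R$ by $1$ in \eqref{trMD} and drop the last term of \eqref{covchange}. For $g=z^{p'}\bar z^{q'}$, \eqref{dens} now gives
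$$\Tr M_g\mathsf D_f=\big(q+\#\{j\ge0:q'-p'\le j<p-q\}\big)\int_\Omega fg\,\delta\rho+O(\mathsf e/\sqrt n).$$
The conditional expectation of $\wick{\Tr X^2X^*}=\Tr X^2X^*-2\Tr X$ given the spectrum is $S_{z^2\bar z}-(1+1/n)S_z$. Taking $g=1$ gives the first line of \eqref{cubic}, since the unconditioned means vanish by rotation invariance.

For $(f,g)=(z^2,z)$ and $(z^2,\bar z)$, the coefficients in \eqref{covchange} add up to $-3+2+1=0$ and $-2+1+1=0$. The unconditioned covariances vanish, and $|\E'S_f|+|\E'S_g|\le n^{-1/2+o(1)}$. As $\wick{\Tr X^2\Tr X^*}=\Tr X^2\Tr X^*-\frac2n\Tr X$, the second line follows.
\end{proof}

\subsection{Expansion of regular functions}
Our only input on non-Gaussian matrices is the isotropic local law of \cite[Theorem 5.2]{AEK} and \cite[Proposition 1]{CESedge}, in the form stated in \cite[Theorem 2.6 and (2.16)--(2.19)]{CESX}. It does not require a density; see \cite[Remark 2.2]{CESX}. Fix a small $\epsilon>0$ and let
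$$G=\begin{pmatrix}-i\eta&X-z\\(X-z)^*&-i\eta\end{pmatrix}^{-1},\qquad G_0=\begin{pmatrix}iv&-\frac{zv}{v+\eta}\\-\frac{\bar zv}{v+\eta}&iv\end{pmatrix},$$
where $v>0$ solves $1/v=\eta+v+|z|^2/(\eta+v)$. For $z\in\mathcal A$, $n^{-3/4+\epsilon}\le\eta\le1$ and deterministic unit vectors $x,y$, the cited results give
\begin{equation}\label{LL}
v\asymp\eta^{1/3},\qquad|x^*(G-G_0)y|\prec n^{-1/4},
\end{equation}
with constants that depend only on the moment bounds of $\xi$. By a net argument this holds simultaneously in $z$ and $\eta$.

A \emph{test vector} is a coordinate vector $e_a$ or a Fourier vector $n^{-1/2}(e^{2\pi ijl/n})_{l=1}^n$. Let $\mathcal E$ be the set of matrices such that, for all test vectors $x,y$ and all $z\in\mathcal A$ outside the spectrum,
\begin{equation}\label{defE}
|x^*(R(z)+z^{-1})y|\le n^{-1/4+\epsilon}+n^{-1+2\epsilon}\|R(z)\|.
\end{equation}

\begin{lem}\label{LLL}
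For each fixed $k$, the following hold w.v.h.p.

{\rm(i)} For every $z\in\mathcal A$, at least $2n^\epsilon$ singular values of $X-z$ are at most $n^{-3/4+2\epsilon}$.

{\rm(ii)} $X+E\in\mathcal E$ for every $E$ with at most $k$ nonzero entries and $\|E\|\le n^{-1/3}$.
\end{lem}

\begin{proof}
Let $s_i$ be the singular values of $X-z$. Taking the trace in \eqref{LL} gives $\sum_i\eta^2/(s_i^2+\eta^2)\asymp n\eta^{4/3}$. Now fix $\eta=n^{-3/4+\epsilon}$. We have $\#\{s_i\le t\}\lesssim nt^{4/3}$ for $t\ge\eta$, so the $s_i>n^\epsilon\eta$ contribute $o(n\eta^{4/3})$ to the sum. Since $n\eta^{4/3}=n^{4\epsilon/3}$, this proves (i).

By the resolvent expansion, \eqref{LL} for test vectors remains valid for $X+E$. For any matrix, the singular value decomposition and the Cauchy--Schwarz inequality give
$$|x^*(R(z)-G_{21})y|\le\eta\|R(z)\|\,|x^*G_{22}x|^{1/2}|y^*G_{11}y|^{1/2},$$
where the $G_{ij}$ are the blocks of $G$. The right side is $O(\eta^{4/3}\|R(z)\|)$, and $\bar zv/(v+\eta)=z^{-1}+O(\eta^{2/3})$. This proves (ii).
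\end{proof}

Let $\partial_e,\bar\partial_e$ be the Wirtinger derivatives in $\xi_e$, and $\partial^\alpha=\prod_e\partial_e^{p_e}\bar\partial_e^{q_e}$. We view $\alpha$ as a directed multigraph with $p_e+q_e$ copies of each edge $e=(a,b)$. Let $\iota(\alpha)$ be the least number of directed walks into which its edges can be partitioned. Then $\iota$ is subadditive, and it is additive over connected components.

A smooth scalar or vector valued function $\Phi$ of $X$ is \emph{$\theta$-regular} if, for each $\alpha$,
\begin{equation}\label{reg}
|\partial^\alpha\Phi|\le n^{C_{|\alpha|}}\ \text{everywhere},\qquad|\partial^\alpha\Phi|\le C_{|\alpha|}n^{-|\alpha|/2}\theta^{\iota(\alpha)}\ \text{on }\mathcal E\text{ if }\alpha\ne0.
\end{equation}
By subadditivity of $\iota$, a product of boundedly many bounded $\theta$-regular functions is $\theta$-regular. For the same reason, composition with a function whose $j$th derivatives are $O(B^j)$, where $1\le B\le1/\theta$, replaces $\theta$ by $B\theta$.

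\begin{lem}\label{Lexp}
If $\Phi$ is $\theta$-regular with $\theta\le n^{-1/5}$, then for each fixed $L$,
$$\E\Phi=\sum_{|\alpha|\le L}c_\alpha\EG\partial^\alpha\Phi+O(n^{-L/30}).$$
\end{lem}

\begin{proof}
Let $\sum^*$ denote a sum over those $\alpha$ whose nonzero multiplicities $p_e+q_e$ are all at least $3$. Only these can have $c_\alpha\neq0$. We claim that
\begin{equation}\label{count}
\sideset{}{^*}\sum_{|\alpha|=\ell}n^{-\ell/2}\theta^{\iota(\alpha)}\lesssim n^{-\ell/30}.
\end{equation}
There are boundedly many shapes, and it suffices to treat connected ones. A single non-loop edge has $\iota=\ell$ and contributes at most $n^{2-7\ell/10}$. A single loop contributes at most $n^{1-\ell/2}$. A shape with $s\ge2$ distinct edges has $\ell\ge3s\ge6$ and contributes at most $n^{s+1-\ell/2-1/5}\le n^{4/5-\ell/6}$. Each of these is at most $n^{-\ell/30}$.

Let $\nu_0$ be the Gaussian law and $\nu_1$ the law of $\xi$. Following \cite{KY}, let $f(t)=\E_t\Phi$ be the expectation when the entries have law $(1-t)\nu_0+t\nu_1$. Then
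$$\frac{f^{(k)}(t)}{k!}=\sum_{S\subset[n]^2,\,|S|=k}\E_t\prod_{e\in S}(\nu_1-\nu_0)_e\Phi,$$
where $(\nu_1-\nu_0)_e$ integrates the entry $\xi_e$ against $\nu_1-\nu_0$. This functional annihilates polynomials of degree at most $2$, so Taylor's formula expresses it through third derivatives in $\xi_e$. Values $|\xi_e|>n^{1/10}$ contribute negligibly. For the other values, Lemma \ref{LLL}(ii) allows us to use \eqref{reg}. Hence \eqref{count} gives $f^{(L+1)}(t)=O(n^{-L/10})$ uniformly on $[0,1]$.

It remains to evaluate $\sum_{k\le L}f^{(k)}(0)/k!$. By the definition of $c_{pq}$, the functionals $\nu_1-\nu_0$ and $\sum_{3\le p+q\le5L}c_{pq}\nu_0\circ\partial^p\bar\partial^q$ agree on polynomials of degree at most $5L$. Replacing the first by the second costs $O(n^{-5L/2})$ for each of the $O(n^{2L})$ sets $S$. Finally, \eqref{count} removes the terms with $|\alpha|>L$.
\end{proof}

\subsection{Coordinates for the eigenvalues near $\partial\cC$}\label{Schart}
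Fix an integer $D\ge1$ and a small $\tau_0>0$. Put $m_0=13(D+1)$. We then take $\epsilon<\tau_0/2$ small in terms of $D$ and $\tau_0$, and set
$$K=\lceil2D/\epsilon\rceil,\qquad w=n^{-1/2-\epsilon}.$$
For $0\le j\le2K$, consider the square grid of mesh $w$ shifted by $j(1+i)w/(2K+1)$. Let $\mathcal Q_j$ be the set of its closed squares which meet $\partial\cC$. Let $\Gamma_j\subset\mathcal A$ be the union of their boundaries, and let $\mathcal N_j$ be an $n^{-2}$-net of $\Gamma_j$ with $O(n^2)$ points. Fix also $K$ disjoint lists of $m_0$ Fourier vectors each. A \emph{chart} $\fc$ consists of one grid $j$ and one list.

Given a chart, suppose that $X$ has no eigenvalue on $\Gamma_j$, and that the numbers $k_Q$ of eigenvalues in the squares $Q\in\mathcal Q_j$ satisfy $k_Q\le m_0$ and $\sum k_Q\le K$. For an occupied square $Q$ with centre $z_Q$, let $P_Q$ be the spectral projection, and let $V$ be the $n\times k_Q$ matrix formed by the first $k_Q$ vectors of the list. As in the contour method of Beyn \cite{Beyn}, put $\zeta(z)=(z-z_Q)/w$ and, for $s=0,1$,
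$$A_{Q,s}=-\frac{n^{1/4}}{2\pi i}\oint_{\partial Q}\zeta(z)^sV^*R(z)V\,\frac{dz}w=\frac{n^{1/4}}wV^*\zeta(X)^sP_QV.$$
When $A_{Q,0}$ is invertible, $T_Q=A_{Q,1}A_{Q,0}^{-1}$ is similar to the restriction of $\zeta(X)$ to the range of $P_Q$. The tuple $\bT=(T_Q)\in\C^d$, where $d=\sum k_Q^2$, is holomorphic in $X$. Let $J=(\partial_e\bT)_e$ be its $d\times n^2$ Jacobian and put $\mathcal G=n^{-1/2}JJ^*$. We write $\langle\Lambda,\bT\rangle=\sum_Q\Tr\Lambda_QT_Q$.

Let $(u_i)$ be the list of the numbers
$$n^{-3/2-2\tau_0}\|R(z)\|_2^2\ \ (z\in\mathcal N_j),\qquad n^{-2\tau_0}\|A_{Q,0}^{-1}\|_2^2\ \ (k_Q\ge1),\qquad n^{-2\tau_0}\Tr\mathcal G^{-1},$$
the last one being omitted if $d=0$. Their soft maximum
$$u_\fc=(3\log n)^{-1}\log\sum_in^{3u_i}$$
lies between $\max u_i$ and $\max u_i+1$. We set $u_\fc=\infty$ if a condition above fails or an inverse does not exist. The sets $\{u_\fc\le t\}$, for fixed $t<\infty$, are closed, and $u_\fc$ is smooth near them.

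\begin{lem}\label{Lchart}
If $\epsilon$ is small enough, then $\PG(\min_\fc u_\fc>2)\lesssim n^{-D}$.
\end{lem}

\begin{proof}
In this proof the constant in an exponent $O(\epsilon)$ depends on $m_0$ only, and not on $K$. We discard boundedly many events of probability $O(n^{-D})$ and polynomially many events of negligible probability.

{\bf Choice of the grid.} By \eqref{dens}, $\rho\le n^{1-1/13}$ on $\mathcal A$. Apply \eqref{had} to $O(\sqrt n)$ discs of radius $3n^{-1/2}$ along $\partial\cC$. We may then assume that at most $m_0$ eigenvalues lie within $n^{-1/2}$ of any point of any square.

The gauge function of $\cC$ is $1$-Lipschitz, so the $3w$-neighbourhood of $\partial\cC$ has radial width $O(w)$. By \eqref{dens}, $\rho$ changes by a bounded factor over distances $(\sqrt n\log n)^{-1}$. The neighbourhood therefore has $\rho$-mass $O(w\sqrt n\,\mu\log n)\le n^{-\epsilon/2}$, and we may assume that it contains at most $K$ eigenvalues. Each of them is closer than $w/(4K+2)$ to the lines of at most two grids. Hence for some $j$ the whole spectrum is at distance at least $w/(4K+2)$ from $\Gamma_j$. With $d_i=\sqrt n|\sigma_i-z|$, we get
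\begin{equation}\label{omega}
\omega(z):=\prod_i\min(1,d_i)\ge n^{-O(\epsilon)},\qquad z\in\Gamma_j.
\end{equation}

{\bf Upper bounds.} Fix $z\in\mathcal A$ and invert the triangular matrix in \eqref{schur} column by column, as in \cite{BD}. Given the eigenvalues, the squared norm of the $i$th row of its resolvent is distributed as $nd_i^{-2}\prod_{l>i}(1+|g_l|^2d_l^{-2})$, with i.i.d. standard complex Gaussians $g_l$. Put $\bar d_i=\max(1,d_i)$. For each integer $q\ge1$, Minkowski's inequality and $t^q\le q!e^t$ give
$$\EG\big(\omega^2\|R(z)\|_2^2\big)^q\lesssim n^q\,\EG\prod_i\big(1+(q+1)\bar d_i^{-2}+C_q\bar d_i^{-4}\big).$$
Let $\bar d(y)=\max(1,\sqrt n|y-z|)$. Then $\int\bar d^{-4}\rho\lesssim1$ and $\int\bar d^{-2}\rho\le\frac12\log n+O(1)$. Indeed, the disc $|y|\le|z|$ lies in a half-plane whose boundary passes through $z$, and outside this disc $\rho\le n^{1-1/13}$. By \eqref{had}, the moment above is $O(n^{(3q+1)/2})$, so $\omega\|R(z)\|_2\prec n^{3/4}$. Using this on the nets, we obtain
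\begin{equation}\label{Rup}
\|R(z)\|_2\le n^{3/4+O(\epsilon)},\qquad z\in\Gamma_j.
\end{equation}

Now put first in \eqref{schur} the eigenvalues of one occupied square, or those of all occupied squares, and let $T$ be the corresponding triangular block. Its off-diagonal entries are at most $n^{-1/2}\log n$ w.v.h.p. Expanding its resolvent over increasing paths gives
\begin{equation}\label{Tup}
\|(T-z)^{-1}\|\lesssim\sqrt n(\log n)^K/\omega(z)\le n^{1/2+O(\epsilon)},\qquad z\in\Gamma_j.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the $P_Q$. Integrating \eqref{Tup} over $\partial Q$ shows that $\|P_Q\Pi\|\le n^{O(\epsilon)}$.

{\bf A small ball estimate.} Fix an occupied square $Q$, put $k=k_Q$, and write \eqref{schur} as
$$U^*XU=\begin{pmatrix}T&W\\0&X'\end{pmatrix},\qquad U=(U_1,U_2),$$
where the $k\times k$ block $T$ carries the eigenvalues in $Q$. Let $\mathcal S(Y)=TY-YX'$. The $i$th row of $\mathcal S^{-1}(B)$ is $\sum_{l\ge i}B_l\Theta_{il}$, where $B_l$ is the $l$th row of $B$ and
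$$\Theta_{il}=\frac1{2\pi i}\oint_{\partial Q}\big((T-z)^{-1}\big)_{il}(X'-z)^{-1}dz.$$
By \eqref{Rup} and \eqref{Tup}, $\|\Theta_{il}\|\le n^{3/4+\epsilon_1}$ for some $\epsilon_1=O(\epsilon)$ with $\epsilon_1\ge3\epsilon$. By Lemma \ref{LLL}(i) and interlacing, $\Theta_{ii}=(T_{ii}-X')^{-1}$ has at least $n^\epsilon$ singular values of size at least $n^{3/4-2\epsilon}$. These two properties involve only $T$ and $X'$.

Given a unit vector $c\in\C^k$, choose $i$ to maximize $|c_i|n^{2\epsilon_1i}$. Then $|c_i|\ge n^{-O(\epsilon)}$, and $|c_l|\le n^{-2\epsilon_1}|c_i|$ for $l>i$. So $\sum_lc_l\Theta_{il}$ has at least $n^\epsilon$ singular values above $n^{3/4-O(\epsilon)}$. Reversing the order, the same is true of $\sum_ic_i\Theta_{il}$ for a suitable $l$.

Condition on $T$, $X'$ and $U$, so that only the Gaussian matrix $W$ is random. Let $\Lambda$ be a $k\times k$ matrix with $\|\Lambda\|_2=1$. The $i$th row of $\mathcal S^{-1}(\Lambda W)$ is $\sum_mW_m\sum_l\Lambda_{lm}\Theta_{il}$, and we apply the previous paragraph to the largest column of $\Lambda$. It follows that each of the Gaussian vectors $c^{\sf T}\mathcal S^{-1}(W)$ and $\mathcal S^{-1}(\Lambda W)$ has at least $n^\epsilon$ independent orthogonal components with standard deviation at least $s=n^{1/4-O(\epsilon)}$. Such a vector lies in a given ball of radius $s$ with probability at most $(1-e^{-1})^{n^\epsilon}$. A union bound over nets of polynomial size shows that w.v.h.p., for all $c$ and $\Lambda$,
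\begin{equation}\label{small}
\|c^{\sf T}\mathcal S^{-1}(W)\|\ge n^{1/4-O(\epsilon)}\|c\|,\qquad\|\mathcal S^{-1}(\Lambda W)+\mathcal L(\Lambda)\|_2\ge n^{1/4-O(\epsilon)}\|\Lambda\|_2.
\end{equation}
Here $\mathcal L$ is any given linear map of polynomially bounded norm which is determined by $T$, $X'$ and $U$.

{\bf Choice of the list.} We have $P_Q=U_1(I,\mathcal S^{-1}(W))U^*$, so by \eqref{small} the nonzero singular values of $P_Q$ are at least $n^{1/4-O(\epsilon)}$. By unitary invariance we may regard the $Km_0$ listed vectors as a uniform orthonormal frame independent of $X$. This frame equals $n^{-1/2}\mathsf G(I+O_\prec(n^{-1/2}))$, where $\mathsf G$ is a standard Gaussian matrix. A square complex Gaussian matrix of bounded size has a singular value below $2n^{-\epsilon}$ with probability $O(n^{-2\epsilon})$, and different lists give independent Gaussian matrices.

Outside an event of probability $O(n^{-D})$, some list therefore has the following property for all occupied $Q$. If $O$ is an orthonormal basis of the range of $P_Q$ or of $P_Q^*$, then the singular values of $\sqrt nV^*O$ lie in $[n^{-\epsilon},n^\epsilon]$. For this list, the singular value decomposition of $P_Q$ gives $\|A_{Q,0}^{-1}\|\le n^{O(\epsilon)}$.

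{\bf The Jacobian.} Given $\Lambda=(\Lambda_Q)$, take the square $Q$ with the largest $\|\Lambda_Q\|_2$. Perturb $X$ in the direction $E=U_2E'U_1^*P_Q\Pi$, where $E'$ is an $(n-k)\times k$ matrix. Then $\|E\|_2\le n^{O(\epsilon)}\|E'\|_2$. Since $E$ vanishes on the invariant subspaces of the other occupied squares, only $T_Q$ changes.

To first order, the invariant subspace of $Q$ acquires the basis $U_1+U_2Z$, where $ZT-X'Z=E'$, and the perturbed matrix acts on this basis by $T+WZ$. With $S=V^*U_1$ we have $T_Q=S\zeta(T)S^{-1}$, so
$$dT_Q=w^{-1}S\big(WZ+[S^{-1}V^*U_2Z,T]\big)S^{-1}.$$
Note that $\Tr BZ=\Tr\mathcal S^{-1}(B)E'$ for every $B$. Putting $\Lambda'=S^{-1}\Lambda_QS$, we find
$$d\langle\Lambda,\bT\rangle=w^{-1}\Tr\Big[\mathcal S^{-1}\big(\Lambda'W+[T,\Lambda']S^{-1}V^*U_2\big)E'\Big].$$
The second summand does not involve $W$, and it is polynomially bounded when $\|S^{-1}\|\le n$. So \eqref{small} applies. Optimizing over $E'$ gives $\sum_e|\partial_e\langle\Lambda,\bT\rangle|^2\gtrsim n^{-1}w^{-2}n^{1/2-O(\epsilon)}|\Lambda|^2$, and hence $\|\mathcal G^{-1}\|\le n^{O(\epsilon)}$. For small $\epsilon$, all the $u_i$ of the chosen chart are thus at most $1$.
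\end{proof}

Fix a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty]$. Order the charts and consider the partition of unity
$$1=\chi_{\rm bad}+\sum_\fc\vartheta(u_\fc)\prod_{\fc'<\fc}(1-\vartheta(u_{\fc'})),\qquad\chi_{\rm bad}=\prod_\fc(1-\vartheta(u_\fc)).$$
Split the term of index $\fc$ according to its \emph{pattern}. By this we mean the numbers $k_Q$ together with the number of eigenvalues outside $\cC\cup\bigcup_{Q\in\mathcal Q_j}Q$. The pattern is locally constant on $\{u_\fc<\infty\}$. We obtain polynomially many smooth functions $\chi$, which we call \emph{pieces}.

For each piece, multiply $\bT$ by $\vartheta(u_\fc-2)$ and by the indicator of the pattern. The result, still denoted by $\bT$, is smooth on all matrices and is unchanged, hence holomorphic, near the support of $\chi$.

\begin{lem}\label{Lpiece}
Let $\tau=C_0\tau_0$, with $C_0$ a large absolute constant, and suppose that $\tau\le10^{-3}$. Put $\theta=n^{-1/4+\tau}$. Then $\chi_{\rm bad}$, $\chi$ and $\bT$ are $\theta$-regular, $|\bT|\le n$, and $\E\chi_{\rm bad}\lesssim n^{-D}$. On $\mathcal E\cap\{\chi\ne0\}$,
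\begin{equation}\label{nondeg}
\sum_e|\partial_e\langle\Lambda,\bT\rangle|^2\ge n^{1/2-2\tau}|\Lambda|^2,
\end{equation}
and, for fixed $k$ and distinct $a_0,\dots,a_k$,
\begin{equation}\label{path}
\partial_{a_0a_1}\partial_{a_1a_2}\cdots\partial_{a_{k-1}a_k}T_Q=(\sqrt nz_Q)^{1-k}\partial_{a_0a_k}T_Q+O(n^{-k/2}\theta^2).
\end{equation}
\end{lem}

\begin{proof}
On $\{u_\fc\le7\}$ we have $\|R\|_2\lesssim n^{3/4+\tau_0}$ along $\Gamma_j$, which gives the polynomial bounds in \eqref{reg}. If also $X\in\mathcal E$, then the right side of \eqref{defE} is at most $\theta_0=n^{-1/4+2\tau_0}$. A derivative of $R$ along $k$ edges is the sum, over their orderings $(a_1,b_1),\dots,(a_k,b_k)$, of
\begin{equation}\label{word}
(-1)^kn^{-k/2}\,Re_{a_1}R_{b_1a_2}\cdots R_{b_{k-1}a_k}e_{b_k}^*R.
\end{equation}
At least $\iota-1$ of the scalar factors are off-diagonal, hence $O(\theta_0)$, and the others are $O(1)$. The rows and columns of $R$ have norm $O(\sqrt n\theta_0)$, and the entries of $V^*R$ and $RV$ are $O(\theta_0)$. Also $\oint_{\partial Q}\zeta^sz^{-1}dz=0$. Consequently each of
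$$n^{-3/4}R,\qquad n^{-1/4}RV,\qquad n^{-1/4}V^*R,\qquad A_{Q,s}$$
has Hilbert--Schmidt norm $O(n^{2\tau_0})$ and derivatives $O(n^{2\tau_0}n^{-|\alpha|/2}\theta_0^{\iota(\alpha)})$.

The array $(n^{-1/4}\partial_eA_{Q,s})_e$ is a contour average of the tensor product of $n^{-1/4}V^*R$ and $n^{-1/4}RV$. Thus $\bT$, $n^{-1/4}J$, $\mathcal G$ and the $u_i$ arise from the four objects above by contour averages, sums, and an absolute number of products and inversions. All the inverses are $O(n^{2\tau_0})$. The $j$th derivative tensor of the soft maximum has $\ell^1$ norm $O((\log n)^{j-1})$. Regularity and the bound on $|\bT|$ now follow from the chain rule, and \eqref{nondeg} follows from the bound on $\Tr\mathcal G^{-1}$.

The function $\chi_{\rm bad}$ and all its derivatives vanish on $\{\min_\fc u_\fc\le2\}$. So Lemma \ref{Lexp} with $L=30D$, together with \eqref{count} and Lemma \ref{Lchart}, gives $\E\chi_{\rm bad}\lesssim n^{-D}$.

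For a path, exactly one ordering in \eqref{word} has no off-diagonal scalar factor. Each of its $k-1$ scalar factors equals $-1/z_Q+O(\theta_0)$. This proves \eqref{path} for $A_{Q,s}$, with error $O(n^{1/4-k/2}\theta_0^3)$. In the chain rule for $T_Q$, each term which splits the path into two or more groups is $O(n^{-k/2}\theta^2)$. The remaining term gives \eqref{path}.
\end{proof}

\subsection{Decay of the characteristic function}
A \emph{weight} is a function $\Xi$ of a bounded number of entries with $\E|\Xi|^2\le1$. The next proof uses Weyl differencing, which was applied to Edgeworth expansions by G\"otze \cite{Gotze}. It is \eqref{path} that makes the differenced phase nondegenerate at every order.

\begin{lem}\label{Lfourier}
Fix $D'$. Uniformly over pieces, weights and $n^{16\tau}\le|\Lambda|\le n^{D'}$, the quantity $\E[\Xi\chi e^{i\Re\langle\Lambda,\bT\rangle}]$ is negligible.
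\end{lem}

\begin{proof}
{\bf Choice of blocks.} Put $\varphi=\Re\langle\Lambda,\bT\rangle$ and $h=n^{-1/2}\theta=n^{-3/4+\tau}$. Let $k\ge1$ be the least integer such that
$$\beta:=|\Lambda|n^{-3/4-(k-1)/2}\le n^{-4\tau}.$$
Then $k$ is bounded and $\beta\ge n^{-3/4+16\tau}$. If $k\ge2$, then moreover $\beta>n^{-1/2-4\tau}$. Set
$$N_*=n^{12\tau}\beta^{-2},\quad N_1=\lceil\max(n^{10\tau},4N_*/n)\rceil,\quad N_0=\lceil N_*/N_1\rceil,\quad N=N_0N_1.$$
We have $n^{10\tau}\lesssim N_0\le n/3$ and $N_1\lesssim\sqrt n$. If $k\ge2$, then $N_1\lesssim n^{20\tau}$. In all cases
\begin{equation}\label{scales}
\sqrt N\beta\asymp n^{6\tau},\qquad\sqrt Nh\lesssim n^{-9\tau}.
\end{equation}

Choose distinct indices $a_l^i$, for $1\le l\le k$ and $1\le i\le N_1$, and then a set $I_0$ of $N_0$ further indices. The choice is uniformly random and independent of $X$, among the indices which do not occur in $\Xi$. Define the blocks of entries
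$$B_1=\{(a,a_1^i):a\in I_0,\ i\le N_1\},\qquad B_l=\{e_l^i=(a_{l-1}^i,a_l^i):i\le N_1\}\quad(2\le l\le k).$$
Let $(\xi'_e)$ be an independent copy of the entries. For $I\subset\{2,\dots,k\}$, let $X^I$ be obtained from $X$ by using $\xi'$ in the blocks $B_l$ with $l\in I$. Put
$$\chi^*=\prod_I\chi(X^I),\qquad\varphi^*=\sum_I(-1)^{|I|}\varphi(X^I).$$
Let $\E_B$ and $\E_1$ average over all the blocks and over $B_1$, respectively. Jensen's inequality and $k-1$ applications of the Cauchy--Schwarz inequality give
$$\E\big|\E_B[\chi e^{i\varphi}]\big|^{2^{k-1}}\le\E\big|\E_1[\chi^*e^{i\varphi^*}]\big|.$$
Since $\Xi$ does not depend on the blocks, it suffices to prove that the right side is negligible.

{\bf Derivative bounds.} Let $\alpha$ be supported on $B_1$ with $|\alpha|=s\ge1$. We claim that
\begin{equation}\label{der}
|\partial^\alpha\chi^*|\prec h^s,\qquad|\partial^\alpha\varphi^*|\prec\beta n^\tau h^{s-1}.
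\end{equation}
Only the second bound for $k\ge2$ needs an argument. Telescope each block difference entry by entry. Then $\partial^\alpha\varphi^*$ becomes a sum over $(i_2,\dots,i_k)$ of averages of $\partial^\alpha\varphi$, differentiated once more in each entry $e_l^{i_l}$ along the increment $\xi'-\xi$. Each evaluation point differs in boundedly many entries from one of polynomially many matrices distributed as $X$. By Lemma \ref{LLL}(ii), all these points lie in $\mathcal E$ w.v.h.p.

An edge must begin a walk if no edge enters its initial vertex. Hence the derivative of index $(i_2,\dots,i_k)$ has
$$\iota\ge s+\mathbf 1\{\text{no edge of $\alpha$ ends at }a_1^{i_2}\}+\#\{l\ge3:i_l\ne i_{l-1}\}.$$
The sum is therefore $\prec|\Lambda|n^{-(k-1)/2}h^s(s+N_1\theta)(1+N_1\theta)^{k-2}$. Since $N_1\theta\le1$, this proves \eqref{der}. The bounds remain valid when boundedly many $\xi_e$, $e\in B_1$, are moved by at most $n^{1/10}$. By the polynomial bounds in \eqref{reg}, they also hold in every $L^q$ up to a factor $n^{o(1)}$.

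{\bf Removing the linear part.} Let
$$\ell_e=\E_1\partial_e\varphi^*,\qquad\ell=\sum_{e\in B_1}2\Re(\ell_e\xi_e),\qquad\Psi=\chi^*e^{i(\varphi^*-\ell)}.$$
By \eqref{der} and Burkholder's inequality for the martingale which reveals the entries of $B_1$,
\begin{equation}\label{conc}
|\ell_e|\prec n^{-3\tau},\qquad|\partial_e\varphi^*-\ell_e|\prec\beta n^\tau\sqrt Nh\lesssim\beta n^{-8\tau}.
\end{equation}
By \eqref{scales}, \eqref{der} and \eqref{conc}, every derivative of $\chi^*$ or of $\varphi^*-\ell$ of order $s\geq1$ in the entries of $B_1$ is $\prec(n^{-\tau}/\sqrt N)^s$. The same is then true of $\Psi$.

Let $\Psi=\sum_{S\subset B_1}\Psi_S$ be the orthogonal Hoeffding decomposition in these entries, and let $\E_e$ average over $\xi_e$. For fixed $L$,
$$\E\sum_{|S|\ge L}|\Psi_S|^2\le\sum_{|S|=L}\E\Big|\prod_{e\in S}(1-\E_e)\Psi\Big|^2\lesssim n^{-\tau L}.$$
Among the entries of $B_1$, the term $\Psi_S$ depends only on those in $S$, and $\E_1|\Psi_S|\le1$. Also $|\E e^{2i\Re(t\xi)}|\le e^{-|t|^2/2}$ for small $|t|$. Consider the event
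$$\mathcal D=\Big\{\max_e|\ell_e|\le n^{-\tau},\ \sum_e|\ell_e|^2\ge n^\tau\Big\},$$
which does not involve the entries of $B_1$. On $\mathcal D$, independence gives $|\E_1[\Psi_Se^{i\ell}]|\le e^{L-n^\tau/2}$ for $|S|<L$. Therefore
$$\E\big|\E_1[\chi^*e^{i\varphi^*}]\big|\lesssim n^{-\tau L/2}+\PP(\mathcal D^c,\ \chi(X)\ne0).$$
As $L$ is arbitrary, it remains to show that the last probability is negligible.

{\bf The linear part is large.} Suppose that $X\in\mathcal E$ and $\chi(X)\ne0$. Let $e=(a,a_1^i)\in B_1$ and $\Lambda_Q'=z_Q^{1-k}\Lambda_Q$. We claim that
\begin{equation}\label{lin}
\ell_e=\pm\frac{n^{-(k-1)/2}}2\prod_{l=2}^k\big(\xi'_{e_l^i}-\xi_{e_l^i}\big)\cdot\partial_{aa_k^i}\langle\Lambda',\bT\rangle(X)+O_\prec(\beta n^{-8\tau}).
\end{equation}
For $k=1$ this follows from \eqref{conc}. For $k\ge2$, return to the telescoped sum for $\partial_e\varphi^*$. The indices other than $(i,\dots,i)$ contribute $O_\prec(\beta n^\tau N_1\theta)$. In the remaining term, move the evaluation point back to $X$ one entry at a time. By \eqref{reg}, this costs $O_\prec(\beta n^\tau N_1n^{-1/2})$. At $X$ the map $\bT$ is holomorphic and \eqref{path} applies, with error $O_\prec(\beta n^\tau\theta)$. Together with \eqref{conc}, this proves \eqref{lin}.

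Call a pair $(a,b)$ good if $|\partial_{ab}\langle\Lambda',\bT\rangle(X)|\ge\frac12|\Lambda'|n^{-3/4-\tau}$. All these derivatives are $O(|\Lambda'|h)$, so by \eqref{nondeg} the number of good pairs is $\gtrsim n^{2-4\tau}$. Hence there are $\gtrsim n^{1-4\tau}$ indices $b$ which have $\gtrsim n^{1-4\tau}$ good partners $a$ each.

Condition on $X$ and apply the Chernoff bound for sampling without replacement. W.v.h.p., the number of endpoints $a_k^i$ of this kind is $\gtrsim N_1n^{-4\tau}$, and each of them has $\gtrsim N_0n^{-4\tau}$ good partners in $I_0$. Since $\xi$ is not constant, $\inf_y\PP(|\xi-y|\ge c)\ge c$ for some $c>0$. Using the randomness of $\xi'$, we see that w.v.h.p. the product in \eqref{lin} has modulus at least $c^{k-1}$ for a fixed proportion of these $i$.

Thus $|\ell_e|\gtrsim\beta n^{-\tau}$ for $\gtrsim Nn^{-8\tau}$ entries $e$, and $\sum_e|\ell_e|^2\gtrsim N\beta^2n^{-10\tau}\asymp n^{2\tau}$. Together with the first bound in \eqref{conc}, this completes the proof.
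\end{proof}

\section{Proofs of Theorems \ref{TH1} and \ref{TH2}}

Both theorems rest on the following proposition, which says that the indicator $F$ can be expanded as if it were regular.

\begin{prop}\label{Key}
Under Assumption \ref{ass}, for fixed $L$ and $\epsilon'>0$, uniformly over admissible sets and $|\alpha|\le L$,
\begin{align}
\E F&=\EG[\mathcal H_LF]+O(n^{-L/30}),\label{key1}\\
|\EG[H_\alpha F]|&\lesssim n^{-|\alpha|/2-\iota(\alpha)/4+\epsilon'}.\label{key2}
\end{align}
\end{prop}

\begin{proof}
Use the construction of Section \ref{Schart} with $D=6L$ and $\tau$ small. On a piece whose pattern has an eigenvalue outside $\cC\cup\bigcup Q$, we have $\chi F=0$. On every other piece $\chi F=\chi\mathbf 1_{\mathcal B}(\bT)$, where
$$\mathcal B=\{\mathbf t\in\C^d:|\mathbf t|\le2n,\ \operatorname{spec}(z_Q+wt_Q)\subset\cC\text{ for all occupied }Q\}.$$
Let $\mathsf m$ be a Schwartz function on $\C^d$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\mathsf m_\lambda=\lambda^{2d}\mathsf m(\lambda\,\cdot)$ and $\lambda_0=n^{16\tau}$. We claim that, for every weight $\Xi$,
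\begin{equation}\label{moll}
\E\big[\Xi\chi\cdot(\mathbf 1_{\mathcal B}-\mathbf 1_{\mathcal B}*\mathsf m_{\lambda_0})(\bT)\big]\quad\text{is negligible.}
\end{equation}
There is nothing to prove if $d=0$, and we may assume that $\Xi\ge0$. Let $\lambda_1=n^A$, with $A$ large and fixed. The Fourier transform of $\mathbf 1_{\mathcal B}*(\mathsf m_{\lambda_1}-\mathsf m_{\lambda_0})$ is polynomially bounded and supported in $\lambda_0\le|\Lambda|\le2\lambda_1$. By Lemma \ref{Lfourier}, we may replace $\lambda_0$ by $\lambda_1$ in \eqref{moll}.

Put $r=\lambda_1^{-1/2}$. The function $\mathbf 1_{\mathcal B}-\mathbf 1_{\mathcal B}*\mathsf m_{\lambda_1}$ is bounded, and it is $O(r)$ at distance more than $r$ from $\partial\mathcal B$. So we have to estimate the mass given to the $r$-neighbourhood of $\partial\mathcal B$ by the positive measure $\varpi=\E[\Xi\chi\mathbf 1\{\bT\in\cdot\}]$, which is supported in $|\mathbf t|\le n$.

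Majorize the indicator of a ball by a nonnegative Schwartz function with compactly supported Fourier transform. Lemma \ref{Lfourier} then shows that every ball of radius $r$ has $\varpi$-mass $O(\lambda_0^{2d}r^{2d})$. Next, suppose that $|\mathbf t|\le n+1$ and that $\mathbf t$ is within $2r$ of $\partial\mathcal B$. By the H\"older continuity of the spectrum \cite[Theorem VIII.1.1]{Bhatia}, some $t_Q$ has an eigenvalue within $O(nr^{1/m_0})$ of the convex curve $\zeta(\partial\cC)$, whose length is at most $n$. Fubini's theorem along the translations $t_Q\mapsto t_Q+yI$ shows that these $\mathbf t$ have volume at most $n^Cr^{1/m_0}$, with $C$ independent of $A$. By a covering argument, the mass in question is $O(\lambda_0^{2d}n^{C-A/(2m_0)})$. Since $A$ is arbitrary, \eqref{moll} follows.

Define
$$\widetilde F=\sum\chi\cdot(\mathbf 1_{\mathcal B}*\mathsf m_{\lambda_0})(\bT),$$
where the sum runs over the pieces of the second kind. The pieces of one chart have disjoint supports, and the $j$th derivatives of $\mathbf 1_{\mathcal B}*\mathsf m_{\lambda_0}$ are $O(\lambda_0^j)$. Hence $\widetilde F$ is $n^{-1/4+17\tau}$-regular. By \eqref{moll} and the bound on $\E\chi_{\rm bad}$,
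\begin{equation}\label{smooth}
|\E[\Xi(F-\widetilde F)]|\lesssim n^{-D/2}=n^{-3L}.
\end{equation}
The function $\widetilde F$ does not depend on the law of $\xi$, so \eqref{smooth} also holds under $\PG$.

Gaussian integration by parts gives $\EG\partial^\alpha\widetilde F=\EG[\overline{H_\alpha}\widetilde F]$. Now \eqref{key1} follows from Lemma \ref{Lexp} and \eqref{smooth}, as there are $O(n^{2L})$ multi-indices. Likewise, \eqref{key2} follows from \eqref{reg} and \eqref{smooth} once $17\tau L\le\epsilon'$.
\end{proof}

\subsection{The expansion to all orders}
We prove Theorem \ref{TH2}. The events $\{\max_i|\sigma_i|>r_+\}$ and $\{\operatorname{spec}X\subset\cC_{x_-}\}$ have negligible Ginibre probability. For the second one, use $\det(1-M)\le e^{-\mu}$ and Lemma \ref{Lmu}. We have $\EG\mathcal H_L=1$, and the moments of $\mathcal H_L$ are polynomially bounded. Using \eqref{key1} with arbitrarily large $L$, we see that both events have negligible probability under $\PP$ as well.

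For $x\in[x_-,x_+]$, the event $\{Y_n\le x\}$, or $\{Z_n\le x\}$, therefore agrees with $\{\operatorname{spec}X\subset\cC_x\}$ up to negligible probability. So \eqref{key1} gives the expansion on this interval with error $O(n^{-D-1})$, and the interval has length $O((\log n)^{3/2})$.

Under both measures, $Y_n$ and $Z_n$ lie in $(x_-,x_+]$ w.v.h.p. They are bounded by $n(1+\|X\|_2)$, whose moments are polynomially bounded. By H\"older's inequality, the contribution of $x\notin[x_-,x_+]$ is negligible in both $L^\infty$ and $L^1$. \qed

\subsection{The exact rates}
We first identify the leading correction for every admissible set.

\begin{prop}\label{Main}
Under Assumption \ref{ass}, uniformly over admissible sets,
\begin{multline*}
\E F-\EG F=e^{-\mu}\Big\{\frac{\kappa_4}2(\mu_1^2-2\mu_2)-\frac2{\sqrt n}\Re\int_\Omega\big(\E[\xi^3]\bar z^3+\E[\xi^2\bar\xi]\bar z\big)\delta\rho\Big\}\\
+O\Big(\frac{(\mu+\mu^2)e^{-\mu}}n+n^{-11/10}\Big).
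\end{multline*}
\end{prop}

\begin{proof}
Apply \eqref{key1} with $L=60$. Both $F$ and $\PG$ are invariant under conjugation by diagonal unitary matrices. So $\EG[H_\alpha F]=0$ unless the flow $(p_e-q_e)_e$ has zero divergence at every vertex. On a component whose distinct edges form a tree, this forces $p_e=q_e$. If also $c_\alpha\ne0$, all multiplicities on such a component are at least $4$.

By \eqref{key2}, the multi-indices of a given shape contribute at most $n^{\epsilon'}$ times a product over components, up to a constant. A component with $v$ vertices, $s$ distinct edges and total multiplicity $\ell$ has the factor $n^{v-\ell/2-\iota/4}$. The exponent is at most
\begin{equation}\label{table}
\begin{array}{ll}
2-3\ell/4&\text{for a single non-loop edge, where }\ell\in\{4,6,\dots\};\\
3/4-\ell/2&\text{for a single loop, where }\ell\ge3;\\
3/4-s&\text{for a tree with }s\ge2;\\
-1/4-s/2&\text{if }s\ge2\text{ and }v\le s.
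\end{array}
\end{equation}
Up to $O(n^{-5/4+\epsilon'})$, only two kinds of nonzero $\alpha$ remain: one non-loop edge with $p=q=2$, and one loop with $p+q=3$.

{\bf The fourth order term.} Let $t(e_1,e_2;e_3,e_4)=\EG[\wick{\xi_{e_1}\xi_{e_2}\bar\xi_{e_3}\bar\xi_{e_4}}F]$. Restrict the row indices to $\{1,3\}$ and the column indices to $\{2,4\}$. Then $t$ is invariant under $U(2)\times U(2)$, so it is a linear combination of pairings of rows with rows and of columns with columns. It is also symmetric in $e_3,e_4$. Consequently
$$t(12,12;12,12)=2t(12,34;12,34)+2t(12,34;14,32).$$
Expand the traces in \eqref{quartic} as sums over four indices. By \eqref{key2}, the terms with a repeated index contribute $O(n^{-2}n^3n^{-9/4+\epsilon'})$. Therefore
$$\frac{\kappa_4}4n(n-1)\,t(12,12;12,12)=\frac{\kappa_4}2\EG\big[\wick{(\Tr XX^*)^2+\Tr(XX^*)^2}\,F\big]+O(n^{-5/4+\epsilon'}).$$
By Lemma \ref{Lcond}, this is the first term of the proposition.

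{\bf The third order term.} For a uniform unit vector $u\in\C^n$, the mean of $(uu^*)^{\otimes3}$ is the sum of the six permutation operators divided by $n(n+1)(n+2)$. With $b_n=n^{3/2}/((n+1)(n+2))$, unitary invariance gives
\begin{align*}
n\EG[H_{30}(\xi_{11})F]&=b_n\EG\big[\big(2\Tr X^3+3\Tr X^2\Tr X+(\Tr X)^3\big)F\big],\\
n\EG[H_{21}(\xi_{11})F]&=b_n\EG\big[\wick{2\Tr X^2X^*+\Tr X^2\Tr X^*}\,F\big]\\
&\quad+b_n\EG\big[\wick{2\Tr X\Tr XX^*+(\Tr X)^2\Tr X^*}\,F\big].
\end{align*}
In $(\Tr X)^3$ and in the last line, the terms with three distinct indices have $\iota=3$. By \eqref{key2}, these expectations are $O(n^{-3/4+\epsilon'})$. The others are given by \eqref{cubic}. Within the allowed error, the two left sides thus equal
$$-6e^{-\mu}n^{-1/2}\int_\Omega z^3\delta\rho\qquad\text{and}\qquad-2e^{-\mu}n^{-1/2}\int_\Omega z\delta\rho.$$
Multiply their conjugates by $c_{30}=\E[\xi^3]/6$ and $c_{21}=\E[\xi^2\bar\xi]/2$. The indices $(0,3)$ and $(1,2)$ contribute the complex conjugates of these products. The sum is the second term of the proposition.
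\end{proof}

We now prove Theorem \ref{TH1} by applying Proposition \ref{Main} to $\cC_x$. For the disc, the third order integral vanishes by rotation invariance. For the half-plane, $z=1+O(n^{-1/5})$ on $\Omega\cap\{|z|\le r_+\}$, so the real part of the integral is $\kappa_3\mu_1+O(n^{-3/5})$.

Let $x_-\le x\le(\log n)^{1/4}$. By Lemma \ref{Lmu}, the difference of the two distribution functions is
$$\frac{\kappa_4\gamma}{2n}\psi(x)-\frac{2\kappa_3\sqrt\gamma}{n}e^{-x-e^{-x}}+O\Big(\frac{\log\log n+x^2}n(e^{-x}+e^{-3x})e^{-e^{-x}/2}+n^{-11/10}\Big),$$
where the $\kappa_3$ term is present only for $Z_n$. On this interval the error is $O_*(\log\log n/n)$.

For $(\log n)^{1/4}\le x\le x_+$, both the difference and the main terms are $O(n^{-1}e^{-(\log n)^{1/4}}\log n)$, by \eqref{muk} and the monotonicity of $\mu$. This interval therefore contributes $o(1/n)$ to both norms. Outside $[x_-,x_+]$ all terms are negligible in both norms, as in the proof of Theorem \ref{TH2}.

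Since $\gamma_n'=\log n+O(\log\log n)$ and $\gamma_n=\frac12\log n+O(\log\log n)$, the two expansions follow. Finally, the substitution $y=e^{-x}$ gives
$$\sup|\psi|=2(\sqrt2-1)e^{\sqrt2-2},\qquad\int|\psi|=\int_0^\infty|y-2|e^{-y}dy=1+2e^{-2},$$
the supremum being attained at $y=2-\sqrt2$. The $W_1$ distance is the $L^1$ distance between distribution functions, so this gives the stated constants. \qed

\section{Matching moments improve the rates}

When $\kappa_4=0$, the leading term in Theorem \ref{TH1} disappears. The last theorem shows that each further matching moment gains a power of $n$, up to any order.

\begin{thm}\label{TH3}
Let $\xi$ and $\widetilde\xi$ satisfy Assumption \ref{ass}, and let $\PP$ and $\widetilde\PP$ be the corresponding laws of $X$. Suppose that all mixed moments of $\xi$ and $\widetilde\xi$ of order at most $k$ agree, where $k\ge3$. Then for every $\epsilon>0$,
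$$\PP(Y_n\le x)-\widetilde\PP(Y_n\le x)=O_*\big(n^{-(k-1)/2+\epsilon}\big).$$
Moreover, under Assumption \ref{ass} alone, $\sup_x\PP(Y_n=x)=O(n^{-D})$ for every $D$. Both statements also hold for $Z_n$.
\end{thm}

\begin{proof}
As before, it suffices to consider $x\in[x_-,x_+]$. Subtract the two expansions \eqref{key1} with $L=30k$. A surviving multi-index has an edge of multiplicity at least $k+1$. Consider the exponent $v-\ell/2-\iota/4$ of the component which contains that edge.

For a single non-loop edge it is $2-3\ell/4\le1-\ell/2$, since $\ell\ge4$. For a tree with $s\ge2$ it is at most $s+1-(k+1)/2-2(s-1)$. If $v\le s$, it is at most $s-(k+1)/2-3(s-1)/2$. Each of these is at most $-(k-1)/2$. All other components have negative exponents by \eqref{table}, which proves the first statement.

The second statement follows from Theorem \ref{TH2}, because the Ginibre expectation there is a continuous function of $x$.
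\end{proof}

\end{document}
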